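# Minimum “Norm” Neural Networks Must Learn Their Features, Unless They Are Lévy Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a minimum “norm” two-layer network on $M$ data points can be built from $M$ neurons chosen without seeing the labels. In one dimension this is possible exactly when the “norm” is $\|Lf\|_{\mathcal M}$ and one neuron is a Green’s function of $L$, where $-L$ generates a Lévy process, possibly with killing and sign changes. The network is then a classical spline with knots at the data. In dimension $d\ge2$ there is no such exception. For rotation-invariant “norms”, some inputs require order $M^d$ label-independent neurons, even to come within a constant factor of the optimum. Moreover, no continuous interpolating kernel has an $\ell^1$ representer theorem with centers at the data.

**Key words.** splines, neural networks, representer theorems, Lévy processes

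**AMS subject classifications.** 41A05, 41A15, 46E27, 60G51, 60J45, 68T07

## 1. Introduction

A classical spline or kernel machine places one basis function at each data site and uses the labels only to set the coefficients. A neural network also uses the labels to choose its basis functions. Parhi and Nowak [14] connected the two models. Take the activation function to be a Green’s function of a suitable operator $L$. Then a minimum “norm” network minimizes $\|Lf\|_{\mathcal M}$, so by the representer theorems of [8, 19] it can be taken to be an $L$-spline with few knots. A multivariate version appears in [15].

These theorems do not say where the knots are. For the ReLU they can be put at the data sites [13, 17, 5], so an optimal network needs no feature learning. The experiments in [14, section 7] suggest that cubic activations likewise reproduce the standard cubic spline, although for higher orders the optimal knots need not be data sites [13]. For kernel expansions, Song, Zhang, and Hickernell [18] showed that centers at the data are $\ell^1$-optimal exactly when a Lebesgue constant equals one. They verified this for two univariate kernels, the exponential and the Brownian bridge. This leaves open which activations have the property, whether a cleverer placement of neurons would work for others, and whether anything similar exists in several variables.

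We answer these questions for all continuous nonpolynomial activations that are asymptotically polynomial, a class that includes the ReLU, sigmoid, GELU, Gaussian, and truncated powers. Our main result is a rigidity theorem (Theorem 4.1). Suppose only that for every $M$ sites on the line, *some* $M+o(M)$ neurons serve for all labels. Then the neurons can be taken to be translates of a single neuron to the sites, and that neuron is the Green’s function of a Lévy operator. No operator is assumed to exist: it is produced from the count of neurons. The ReLU corresponds to Brownian motion, and $|t|^\alpha$ with $0<\alpha<1$ to a stable process.

In several variables we prove two impossibility theorems. For every activation in our class, some inputs require order $M^d$ label-independent neurons (Theorem 6.1). For an arbitrary continuous interpolating kernel, with no symmetry or positivity assumed, centers at the data cannot always be optimal (Theorem 6.3). In particular, the condition of [18] has no continuous multivariate example. Finally, in the Lévy case we obtain a formula for the learned function. It yields a fixed activation whose minimum “norm” interpolants of noisy univariate data are consistent.

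The correspondence between maximum principles and Markov generators is classical. It is due to Hunt [11], with signed and complex versions by Faraut [7] and Hirsch [10]. The equivalence of (ii) and (iii) in Theorem 4.1 combines that idea with the duality of [18]. The main new steps are the passage from counting to a maximum principle, and the multivariate theorems.

Section 2 introduces Lévy operators and section 3 the networks. Section 4 proves the classification, and section 5 applies it to examples. Section 6 treats several variables, and section 7 treats generalization.

## 2. Splines and Lévy Operators

**2.1. Preliminaries.** Fix an integer $N_0\ge0$, and let $\Pi$ be the polynomials of degree less than $N_0$. A *charge* is a finitely supported signed measure that annihilates $\Pi$. We write $\Lambda(X)$ for the charges supported in $X$, and $\|\cdot\|_{\mathcal M}$ for the total variation norm. The space $C_0$ consists of the continuous functions vanishing at infinity, and $C_0^2=\{u:u,u',u''\in C_0(\mathbb R)\}$. Fix $\tau\in C_c^\infty(\mathbb R)$ with $\tau(t)=t$ near $0$.

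**Definition 2.1.** A *Lévy operator* has the form
$$
Lu(x)=\kappa u(x)-au''(x)-\beta u'(x)-\int\big[u(x+t)-u(x)-\tau(t)u'(x)\big]\,d\nu(t)+\int u(x+t)\,d\eta(t).\tag{2.1}
$$
Here $a\ge0$, $\beta\in\mathbb R$, and $\nu,\eta$ are nonnegative measures on $\mathbb R\setminus\{0\}$ with $\int\min(t^2,1)\,d\nu<\infty$ and $\|\eta\|_{\mathcal M}\le\kappa<\infty$. We require that $\kappa,a,\beta,\nu$ are not all zero.

If $\eta=0$, then $-L$ generates a Lévy process killed at rate $\kappa$. The measure $\eta$ adds jumps that change the sign. Since $L$ is convolution with a compactly supported distribution plus a finite measure, it acts on bounded functions in the sense of distributions. The class of Lévy operators is closed under reflection and positive scaling.

**Definition 2.2.** Let $f$ be continuous, with $\lambda*f\in C_0$ for every charge $\lambda$, and let $\mu$ be a finite measure. We write $Lf\equiv\mu$ if $L(\lambda*f)=\lambda*\mu$ for every charge $\lambda$. If $LG\equiv\delta$, we call $G$ a *Green’s function* of $L$. A *classical $L$-spline* on a finite set $X$ is then a function $\sum_{x\in X}v_xG(\cdot-x)+c$ with $c\in\Pi$.

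**2.2. Maximum Principle.**

**Lemma 2.3.** *Let $L$ be a Lévy operator, and let $u\in C_0(\mathbb R)$ satisfy $Lu=0$ outside a finite set $X$. Then $\|u\|_\infty=\max_X|u|$. In particular, $Lu=0$ implies $u=0$.*

*Proof.* By mollification, it suffices to treat $0\ne u\in C_0^2$ and to show that $Lu$ cannot vanish on a neighborhood of the compact set $P=\{|u|=m\}$, where $m=\|u\|_\infty$. Suppose it does. Let $x\in P$, and change the sign of $u$ so that $u(x)=m$. Then
$$
0=(\kappa-\|\eta\|_{\mathcal M})m-au''(x)+\int[m-u(x+t)]\,d\nu(t)+\int[m+u(x+t)]\,d\eta(t).
$$
All four terms are nonnegative, so all vanish. Hence $P+t\subset P$ for every $t$ in the support of $\nu$ or $\eta$. Compactness forces $\nu=\eta=0$, and then $\kappa=0$.

Now $au''+\beta u'=0$ near $P$, with $(a,\beta)\ne0$, and $u'=0$ on $P$. Thus $u$ is constant near each point of $P$. This makes $P$ open, which is impossible. ∎

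## 3. Neural Networks, “Norms”, and Fixed Features

Let $W\subset\mathbb R^d\setminus\{0\}$ be compact and nonempty, and let $\rho:W\to(0,\infty)$ be continuous. We consider networks of arbitrary finite width,
$$
\varphi_\theta(x)=\sum_{n}v_n\,\sigma(w_n\cdot x+b_n)+c(x),\qquad \mathcal C(\theta)=\sum_n|v_n|\,\rho(w_n),\tag{3.1}
$$
where $w_n\in W$, $b_n\in\mathbb R$, and $c\in\Pi$. We call $\sigma(w\cdot x+b)/\rho(w)$ a *neuron*.

The choice $W=\{\pm1\}$, $\rho=1$ gives the “norm” of [14, Theorem 4.4]. If $\sigma$ is positively homogeneous of degree $\alpha$, the unit sphere with $\rho=1$ is equivalent to the weight decay $\frac12\sum_n(v_n^2+\|w_n\|^{2\alpha})$ with unconstrained weights [14, Proposition 6.1].

**Definition 3.1.** An activation $\sigma$ is *admissible* if it is continuous, is not a polynomial, and satisfies, for every $R$,
$$
\inf_{\deg p<N_0}\ \sup_{|t|\le R}|\sigma(t+b)-p(t)|\to0\qquad(|b|\to\infty).
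$$

We assume this throughout. It holds for the Gaussian with $N_0\ge0$, and for the sigmoid and tanh with $N_0\ge1$. It holds for the ReLU, GELU, SiLU, and softplus with $N_0\ge2$, and for the nonpolynomial powers $t_+^\alpha$ and $|t|^\alpha$ with $N_0>\alpha>0$.

The *potential* of a charge $\lambda$ is
$$
u_\lambda(w,b)=\frac1{\rho(w)}\sum_x\lambda(x)\,\sigma(w\cdot x+b).
$$

**Fact 3.2.** Consider any family of charges with uniformly bounded mass and support. By Definition 3.1, their potentials vanish at infinity on $W\times\mathbb R$, uniformly over the family. Now let $1/h$ be an integer. Round the sites of each charge to $h\mathbb Z^d$, and restore the moment conditions by an $O(h)$ correction on a fixed finite subset of $\mathbb Z^d$. By uniform decay and continuity, this changes the potentials by $o(1)$ in the uniform norm as $h\to0$, again uniformly over the family.

**Lemma 3.3.** *Let $d=1$. If $\lambda\ne0$ is a charge and $w\in W$, then $u_\lambda(w,\cdot)\ne0$.*

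*Proof.* Otherwise $\mu*\sigma=0$ for some finitely supported $\mu\ne0$. For any charge $\lambda'$, the function $g=\lambda'*\sigma\in C_0$ satisfies $\mu*g=0$. So $\hat g$ is supported in the discrete set of real zeros of $\hat\mu$. Convolve $g$ with a Schwartz function whose transform isolates one such zero. The result is a polynomial times a character, and it vanishes at infinity, so it is zero. Thus $g=0$. All differences of $\sigma$ of order $N_0$ therefore vanish, and $\sigma$ is a polynomial, a contradiction. ∎

**3.1. Sufficient Sets of Neurons.**

**Definition 3.4.** Let $X$ be finite and $A\ge1$. A finite set $B$ of neurons is *$A$-sufficient* for $X$ if every network agrees on $X$ with a network that uses only neurons from $B$ and whose “norm” is at most $A$ times as large. When $A=1$ we say *sufficient*. Let $\mathcal N(M)\le\infty$ be the least number such that every set of $M$ sites has a sufficient set of at most that size.

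Thus $B$ is sufficient exactly when it supports a minimum “norm” interpolant for every attainable label vector. In that case, training with any loss and the penalty $\mathcal C$ reduces to $\ell^1$-regularized fitting with the fixed features $B$.

**Lemma 3.5.** *$B$ is $A$-sufficient for $X$ if and only if $\|u_\lambda\|_\infty\le A\max_B|u_\lambda|$ for all $\lambda\in\Lambda(X)$.*

*Proof.* Regard neurons as vectors in $\mathbb R^X/\Pi$, whose dual is $\Lambda(X)$. Then $A$-sufficiency says that every neuron lies in $A\operatorname{conv}(\pm B)$. Apply the separation theorem. ∎

The next lemma shows that sufficient sets of size $M$ account for all optimal linear rules, however many features they use.

**Lemma 3.6.** *Let $|X|=M$. Fix any finite list of neurons, and suppose that outer weights depending linearly on $y\in\mathbb R^X$ give a minimum “norm” interpolant for every $y$. Then $X$ has a sufficient set of at most $M$ neurons.*

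*Proof.* Norm $E=\mathbb R^X/\Pi$ by the minimal cost of interpolation. The rule is an isometry $V:E\to\ell^1_N$. Evaluation on $X$ is a contraction $S:\ell^1_N\to E$ with $SV=I$. So $VS$ is a contractive projection.

The range of a contractive projection on $\ell_N^1$ is isometric to some $\ell_m^1$ [6]. Hence the unit ball of $E$ has $2m\le2M$ vertices. This ball is the image under $S$ of the unit ball of $\ell_N^1$, so each vertex is a neuron up to sign. These $m$ neurons are sufficient. ∎

**Question 3.7.** For which activations and “norms” is $\mathcal N(M)\le M$?

## 4. Neural Networks and Classical Splines

In this section $d=1$. Put $\sigma_w(x)=\sigma(wx)/\rho(w)$, and index the neuron $\sigma_w(\cdot-t)$ by $(w,t)$. Then $u_\lambda(w,t)=\sum_x\lambda(x)\sigma_w(x-t)$.

**Theorem 4.1.** *The following are equivalent.*

*(i) $\limsup_{M\to\infty}\mathcal N(M)/M\le1$.*

*(ii) There is a neuron $G$ such that $\{G(\cdot-x):x\in X\}$ is sufficient for every finite $X$.*

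*(iii) There are a Lévy operator $L$ and a neuron $G$ with $LG\equiv\pm\delta$, and for every $w\in W$ there is a measure $\mu_w$ with $L\sigma_w\equiv\mu_w$ and $\|\mu_w\|_{\mathcal M}\le1$.*

*In that case every data set has a minimum “norm” interpolant that is a classical $L$-spline on its sites.*

We first pass from finite sets to periodic ones. A set $B\subset W\times\mathbb R$ *norms* $X$ if $|u_\lambda|$ attains its maximum on $B$ for every $\lambda\in\Lambda(X)$. Translations act on the coordinate $t$.

**Lemma 4.2.** *Assume (i). Let $X$ be $T$-periodic with $r\ge1$ points per period, and let $B_0$ be a closed $T$-periodic set that norms $X$. Then some union of at most $r$ orbits of $T\mathbb Z$ in $B_0$ norms $X$.*

*Proof.* A *peak set* is a set $\{\xi\in B_0:|u_\lambda(\xi)|=\|u_\lambda\|_\infty\}$ with $0\ne\lambda\in\Lambda(X)$. Peak sets are nonempty and compact, and their translates by $T\mathbb Z$ are peak sets.

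If two peak sets meet, their intersection contains a peak set. To see this, make both potentials positive at a common peak and add them.

Call a peak set *simple* if it is disjoint from its nontrivial translates. If $P$ meets $P+jT$ with $j\ne0$, the extent of the intersection in the coordinate $t$ is at least $T$ smaller than that of $P$. Iterating shows that every peak set contains a simple one.

Let $P_1,\dots,P_s$ be simple peak sets that are pairwise disjoint modulo $T$. We claim that $s\le r$. The $sR$ sets $P_i+jT$, $0\le j<R$, are disjoint. They come from charges on a set $X_R\subset X$ with $|X_R|=rR+O(1)$.

By (i), the absolutely convex hull of all neurons in $\mathbb R^{X_R}/\Pi$ is a polytope with at most $rR+o(R)$ pairs of vertices. Since $B_0$ norms $X$, this polytope is also the absolutely convex hull of the compact set formed by $0$ and the neurons of $B_0$. Its vertices therefore come from $B_0$. Representatives of the vertex pairs form a subset of $B_0$ that norms $X_R$, and so meets each of the $sR$ sets. Letting $R\to\infty$ proves the claim.

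Now take $s$ maximal. Any two peak sets inside $P_i$ must meet, since otherwise they could replace $P_i$ and increase $s$. Hence the peak sets inside $P_i$ have the finite intersection property, and they share a point $\xi_i$.

By maximality, any peak set $P$ meets some $P_i+jT$. The intersection contains a peak set, which contains $\xi_i+jT$. So the orbits of $\xi_1,\dots,\xi_s$ norm $X$. ∎

*Proof of Theorem 4.1.* The potential $u_\lambda(w,\cdot)$ is the convolution of $\lambda$ with the reflection of $\sigma_w$. After reflecting $L$, condition (iii) with $G=\sigma_{w_0}(\cdot-c)$ therefore reads
$$
Lu_\lambda(w_0,\cdot)=\pm\lambda*\delta_c,\qquad Lu_\lambda(w,\cdot)=\lambda*\mu_w,\qquad\|\mu_w\|_{\mathcal M}\le1,\tag{4.1}
$$
for all charges $\lambda$.

*(iii) ⇒ (ii).* The function $u_\lambda(w,\cdot)\mp\mu_w*\delta_{-c}*u_\lambda(w_0,\cdot)$ lies in $C_0$ and is annihilated by $L$. It is zero by Lemma 2.3. Hence $\|u_\lambda\|_\infty=\|u_\lambda(w_0,\cdot)\|_\infty$. For $\lambda\in\Lambda(X)$, Lemma 2.3 shows that this maximum is attained on $X+c$. Lemma 3.5 now gives (ii). Every label vector is attainable by Lemma 3.3, so the last assertion of the theorem follows too.

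*(ii) ⇒ (i)* is immediate. We prove *(i) ⇒ (iii)* in three steps.

*Step 1: a mean value property on a lattice.* Let $n\ge2$ and $h=1/n!$. Apply Lemma 4.2 with $X=h\mathbb Z$, $T=h$, and $B_0=W\times\mathbb R$. We find that a single orbit $\{w_n\}\times(t_n+h\mathbb Z)$ norms $h\mathbb Z$.

Apply the lemma again, with this orbit as $B_0$, with $X=h\mathbb Z\setminus n\mathbb Z$, and with $T=n$. Now $B_0$ has one more point per period than $X$. So there is $c_n\in t_n+h\mathbb Z$ with $|c_n|\le n/2$ such that $B_0\setminus\{(w_n,c_n)\}$ still norms $X$.

Write $U_\lambda^n=u_\lambda(w_n,\cdot)$. The Hahn–Banach theorem in $c_0(h\mathbb Z\setminus\{0\})$ gives a signed measure $\nu_n$ on $h\mathbb Z\setminus\{0\}$, with $\|\nu_n\|_{\mathcal M}\le1$, such that
$$
D_ng:=g(0)-\int g\,d\nu_n
$$
annihilates $U^n_\lambda(c_n+\cdot)$ whenever $\lambda\in\Lambda(X)$. On $\Lambda(h\mathbb Z)$, the functional $\lambda\mapsto D_nU_\lambda^n(c_n+\cdot)$ thus depends only on the restriction of $\lambda$ to $n\mathbb Z$. Translating $\lambda$, we obtain numbers $\epsilon_{n,k}$ with
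$$
D_nU^n_\lambda(c_n+x+\cdot)=\sum_{k\in\mathbb Z}\epsilon_{n,k}\,\lambda(x+kn),\qquad x\in h\mathbb Z,\quad\lambda\in\Lambda(h\mathbb Z).\tag{4.2}
$$

*Step 2: the operator.* Let $\nu_n=\nu_n^+-\nu_n^-$ be the Jordan decomposition, and let $q(t)=t^2/(1+t^2)$. For $s_n>0$ and $g\in C_0^2$,
$$
\frac{D_ng}{s_n}=\kappa_ng(0)-\beta_ng'(0)-\int\frac{g(t)-g(0)-\tau(t)g'(0)}{q(t)}\,dm_n(t)+\int g\,d\eta_n,
$$
where
$$
\kappa_n=\frac{1-\nu_n^+(\mathbb R)}{s_n},\qquad\beta_n=\frac1{s_n}\int\tau\,d\nu_n^+,\qquad m_n=\frac{q\,\nu_n^+}{s_n},\qquad\eta_n=\frac{\nu_n^-}{s_n}.
$$
Note that $\eta_n(\mathbb R)\le\kappa_n$. Since $\nu_n$ has no mass at $0$, we can choose $s_n$ so that $\kappa_n+|\beta_n|+m_n(\mathbb R)=1$. The functionals $D_n/s_n$ are then uniformly bounded on $C_0^2$.

The first integrand extends continuously to $\mathbb R\cup\{\infty\}$, with values $g''(0)/2$ at $0$ and $-g(0)$ at $\infty$. Pass to a subsequence along which $\kappa_n$ and $\beta_n$ converge, and $m_n\to m$ and $\eta_n\to\bar\eta$ weakly on this compact space. Then $D_ng/s_n\to Lg(0)$, where $L$ has the form (2.1) with
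$$
a=\tfrac12m(\{0\}),\qquad\beta=\lim\beta_n,\qquad\kappa=\lim\kappa_n+m(\{\infty\})+\bar\eta(\{0\}),
$$
and with $\nu=m/q$ and $\eta=\bar\eta$ on $\mathbb R\setminus\{0\}$. By the normalization these coefficients are not all zero, so $L$ is a Lévy operator. We may also assume that $w_n\to w_0\in W$ and $c_n\to c\in[-\infty,\infty]$.

*Step 3: the Green’s function.* Fix $\chi\in C_c^\infty(\mathbb R)$ and a charge $\lambda$ with rational support, and put $U_\lambda=u_\lambda(w_0,\cdot)$. Multiply (4.2) by $h\chi(c_n+x)/s_n$ and sum over $x\in h\mathbb Z$. For large $n$ the terms with $k\ne0$ vanish, because $|c_n-kn|\ge n/2$. With $e_n=h\epsilon_{n,0}/s_n$, we get
$$
\frac{D_ng_n}{s_n}=e_n\sum_z\lambda(z)\chi(z+c_n),\qquad g_n(t):=h\sum_{y\in c_n+h\mathbb Z}\chi(y-t)U_\lambda^n(y).
$$
We have $U_\lambda^n\to U_\lambda$ uniformly, and $U_\lambda$ is uniformly continuous. So the Riemann sums $g_n$ converge in $C_0^2$ to $\int\chi(y-\cdot)U_\lambda(y)\,dy$. Therefore
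$$
\langle LU_\lambda,\chi\rangle=\lim_n e_n\sum_z\lambda(z)\chi(z+c_n).
$$
By Lemmas 2.3 and 3.3, $LU_\lambda\ne0$ when $\lambda\ne0$. Hence $c$ is finite. Choosing $\lambda,\chi$ with $\sum_z\lambda(z)\chi(z+c)\ne0$ shows that $e_n$ has a finite limit $e$. Then $LU_\lambda=e\,\lambda*\delta_c$, so $e\ne0$. Rescaling $L$ gives the first identity in (4.1), which extends to all charges by Fact 3.2.

Finally, $\|u_\lambda\|_\infty=\|U_\lambda^n\|_\infty$ for large $n$, so $\|u_\lambda\|_\infty=\|U_\lambda\|_\infty$. This too extends to all charges. For each $w$, the functional $U_\lambda\mapsto u_\lambda(w,0)$ is thus represented by a measure $\mu$ with $\|\mu\|_{\mathcal M}\le1$. Translating $\lambda$ gives $u_\lambda(w,t)=\int U_\lambda(t+s)\,d\mu(s)$. Applying $L$ proves the rest of (4.1). ∎

**Corollary 4.3.** *If (iii) fails, there are sites on which no rule with fixed neurons and outer weights linear in the labels always returns a minimum “norm” network. If (iii) holds and $N_0=0$, kernel interpolation with $G(x-x')$ always returns one.*

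*Proof.* The first statement follows from Lemma 3.6 and Theorem 4.1. For the second, the $M$ translates of $G$ interpolate all labels, so their coefficients are unique. ∎

## 5. Lévy Activation Functions

Take $W=\{\pm1\}$ and $\rho=1$. If $\sigma$ is even or odd modulo $\Pi$, the condition on $\mu_w$ in (iii) is automatic. The test is then whether a translate of $\pm\sigma$ is a Green’s function of a Lévy operator. The following activations pass.

- The ReLU and leaky ReLU, with $N_0=2$. Here $L$ is a multiple of $-D^2$, and the process is Brownian motion.
- The powers $|t|^\alpha$, $0<\alpha<1$, with $N_0=1$. Here $L$ is a multiple of $(-D^2)^{(1+\alpha)/2}$, and the process is symmetric and $(1+\alpha)$-stable.
- With $N_0=0$, every function
$$
\sigma(t)=\frac1{2\pi}\int\frac{e^{i\omega t}}{\kappa+\psi(\omega)}\,d\omega,\tag{5.1}
$$
where $\kappa>0$, $\psi$ is the characteristic exponent of a symmetric Lévy process, and $1/(\kappa+\psi)$ is integrable. The exponential kernel of [18] is the case $\psi(\omega)=\omega^2$.

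The symbol of a Lévy operator is $O(1+\omega^2)$. So if (iii) holds and $\lambda*\sigma\in L^1$ for some nonzero charge, Fourier transformation gives $|\hat\sigma(\omega)|\ge c\,\omega^{-2}$ for almost all large $\omega$. This excludes the sigmoid, tanh, Gaussian, softplus, GELU, and SiLU. It also excludes $t_+^\alpha$ for every $\alpha>1$. These exclusions hold for every choice of $W$ and $\rho$.

**Remark 5.1.** The agreement with the standard cubic spline seen in [14, Figure 3] therefore cannot hold for all data. No other label-independent placement of $M+o(M)$ knots restores it.

## 6. Multivariate Networks

For particular activations, width estimates show that fixed bases approximate worse than trained neurons [1]. The next theorem concerns the training objective itself, and it holds for every admissible activation.

**Theorem 6.1.** *Let $d\ge2$, and let $W$ and $\rho$ be rotation invariant. For every $A\ge1$ there are $c>0$ and arbitrarily large finite sets $X\subset\mathbb R^d$ for which every $A$-sufficient set has at least $c|X|^d$ neurons.*

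*Proof.* By Lemma 3.3, a nonzero charge supported on a line has a nonzero potential. After scaling and translating the charge, we may assume that $u_\lambda(w_*,0)=\|u_\lambda\|_\infty=1$ for some $w_*\in W$.

Put $J=\lceil4dA\rceil$, and apply Fact 3.2 to all rotations of $\lambda$. We obtain a finite set $Y$ and a number $R$ with the following property. For each $w$ with $\|w\|=\|w_*\|$, some charge on $Y$ has a potential $u^w$ satisfying
$$
u^w(w,0)\ge\tfrac12,\qquad\|u^w\|_\infty\le2,\qquad|u^w(w',b)|\le1/J\ \text{ for }|b|>R.\tag{6.1}
$$

For $a=(a_0,\dots,a_{d-1})\in\{1,\dots,m\}^d$, let $H_a$ be the hyperplane $x_d=a_0+a_1x_1+\dots+a_{d-1}x_{d-1}$. Its *centers* are its $J$ points with $(x_1,\dots,x_{d-1})=(j,j^2,\dots,j^{d-1})$, $1\le j\le J$. Any $d$ of them span $H_a$, by the Vandermonde determinant. Their last coordinates are integers of size $O(m)$, so the $m^d$ hyperplanes have only $O(m)$ centers in total.

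Call $(w',b)$ *near* a center $p$ if $|w'\cdot p+b|\le R$. Dilate the hyperplanes and centers until no neuron is near $d+1$ affinely independent centers. This is possible because $W$ is bounded away from $0$. Let $X$ be the union of the sets $p+Y$ over all centers, so that $m\le|X|=O(m)$.

For each $a$, choose $w$ normal to $H_a$ with $\|w\|=\|w_*\|$, and put
$$
u_a(w',b)=\sum_{p}u^w(w',w'\cdot p+b),
$$
where the sum runs over the centers of $H_a$. This is the potential of a charge on $X$. Since $w\cdot p$ is the same for all these centers, (6.1) gives $\|u_a\|_\infty\ge J/2\ge2dA$.

At a neuron near at most $d-1$ of the centers of $H_a$, we have $|u_a|\le2d-1$. By Lemma 3.5, an $A$-sufficient set must therefore contain a neuron near $d$ centers of $H_a$. No neuron does this for two different hyperplanes, so the set has at least $m^d$ elements. ∎

**Remark 6.2.** The exponent $d$ is sharp. Take the ReLU with $N_0=2$. On $\{\|w\|_1=1\}\times\mathbb R$, all potentials of charges on $X$ are compactly supported and piecewise affine on one complex with $O(|X|^d)$ vertices. After normalization, these vertices are $\sqrt d$-sufficient for the Euclidean sphere. Such hyperplane arrangements underlie the convex programs of [16].

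One might hope to do better with radial functions, deep features, or some other dictionary. The next theorem rules out every continuous way of attaching one feature to each site.

**Theorem 6.3.** *Let $\Omega$ be a metric space containing a homeomorphic copy of $[0,1]^2$. Let $K:\Omega\times\Omega\to\mathbb R$ be continuous, and let $\Pi$ be any finite-dimensional space of continuous functions. Suppose that, on every finite $X$, all labels can be interpolated by functions $\sum_{x\in X}v_xK(\cdot,x)+c$ with $c\in\Pi$. Then for some finite $X$ and some labels, an interpolant with other centers has strictly smaller $\|v\|_{\ell^1}$ than every interpolant with centers in $X$.*

*Proof.* See Appendix A. ∎

For $\Pi=\{0\}$, this says that the condition of [18],
$$
\big\|K(X,X)^{-1}K(X,y)\big\|_{\ell^1}\le1\quad\text{for all finite }X\text{ and all }y,
$$
fails for every continuous kernel on every open set or sphere of dimension at least two.

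## 7. The Learned Function and Its Generalization

Let $d=1$, $W=\{\pm1\}$, $\rho=1$, and $N_0=0$. Let $\sigma$ be given by (5.1), and let $(Z_s)$ be the associated process. Write $T_X$ for its first entrance time into $X=\{x_1,\dots,x_M\}$.

**Proposition 7.1.** *The minimum “norm” interpolating function is unique, and it equals*
$$
f(x)=\sum_{m=1}^My_m\,p_m(x),\qquad p_m(x)=\mathbb E_x\big[e^{-\kappa T_X};\,Z_{T_X}=x_m\big].
$$

In words, the network predicts the expected discounted label at the first site that the process hits.

*Proof.* The function $\sigma$ is the bounded continuous resolvent density of $Z$, so $\sigma(x-t)=\sigma(0)\,\mathbb E_xe^{-\kappa T_{\{t\}}}$ [4, section II.5]. By the strong Markov property,
$$
g(x)=\sum_mp_m(x)g(x_m)\qquad\text{for all }g\in\operatorname{span}\{\sigma(\cdot-x_m)\}.\tag{7.1}
$$
Together with Corollary 4.3, this gives the formula.

Since $\sigma$ is even, (7.1) also shows that $\sigma(\cdot-t)$ agrees on $X$ with $\sum_mp_m(t)\sigma(\cdot-x_m)$. If $t\notin X$, then $T_X>0$ almost surely, so $\sum_mp_m(t)<1$. A network using such a neuron is therefore not minimal. ∎

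For a closely related ReLU problem, interpolation of noise is catastrophic under squared loss [12]. For the activations (5.1), the formula bounds the effect of noise.

**Corollary 7.2.** *Let the sites and a test point $x$ be i.i.d. with a nonatomic law. Let $y_m=f^*(x_m)+\varepsilon_m$, where $f^*$ is bounded and continuous, and the $\varepsilon_m$ are i.i.d., independent of the inputs, with mean zero and variance $s^2$. Then*
$$
\limsup_{M\to\infty}\ \mathbb E\,|f(x)-f^*(x)|^2\le s^2.
$$
*The limit is $0$ if the inputs have a density and $R(t):=\sigma(0)-\sigma(t)$ is asymptotic, as $t\downarrow0$, to a nondecreasing slowly varying function.*

*Proof.* The site $x'$ nearest to $x$ tends to $x$ almost surely, and $\mathbb E_xe^{-\kappa T_X}\ge\sigma(x-x')/\sigma(0)\to1$. So $T_X\to0$ in probability. By right continuity of $Z$, the bias $\sum_mp_m(x)f^*(x_m)-f^*(x)$ tends to zero, and it is bounded. The conditional variance is $s^2\sum_mp_m(x)^2\le s^2\max_mp_m(x)$. This proves the first claim.

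For the second, we show that $\max_mp_m(x)\to0$ in probability. Fix $k\ge2$ and a Lebesgue point $x$ at which the density is positive. The $k+1$ nearest sites, centered at $x$ and scaled by $M$, converge in law to those of a Poisson process. Let $Y$ be the $k$ nearest sites. For large $C$, the following therefore holds with probability close to one: the set $Y\cup\{x\}$ has diameter at most $C/M$, and each of its points is at least $1/(CM)$ from every other site.

Work on this event. Take any site $z$, and put $Y'=Y\setminus\{z\}$, $k'=|Y'|$, $r=R(1/M)$, and $R_z=R(z-x)$. We use slow variation near zero, and uniform continuity and positivity of $R$ away from zero. Uniformly in $z$, they give $r\le(1+o(1))R_z$ and $R(z-y)=(1+o(1))R_z$ for $y\in Y'$. Also $R(y-y')=(1+o(1))r$ for distinct $y,y'\in Y'\cup\{x\}$.

Let $g=\sigma(\cdot-z)-\frac1{k'}\sum_{y\in Y'}\sigma(\cdot-y)$. Up to errors $o(R_z)$,
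$$
g(z)=R_z,\qquad g(x)=r-R_z,\qquad g(y)=(1-1/k')r-R_z\quad(y\in Y').
$$
Apply (7.1) with the sites $Y'\cup\{z\}$, whose weights at $x$ sum to $1-o(1)$. The weight $p$ of $z$ satisfies
$$
p\,\big(2R_z-(1-1/k')r\big)=r/k'+o(R_z),
$$
so $p\le1/(k-1)+o(1)$. Adding sites can only decrease this weight, since $z$ must be hit first. As $k$ was arbitrary, the claim follows. ∎

**Remark 7.3.** The jump measure $t^{-2}\log^2|t|\,dt$ on $|t|<1$ gives $\psi(\omega)\sim\pi|\omega|\log^2|\omega|$ and $R(t)\sim1/(\pi^2\log(1/t))$. The resulting activation yields consistent interpolants for every input density. Unlike the activations of [9], it does not change with $M$. Similar spectra are known to give benign overfitting in linear and kernel regression [2, 3]. Here the estimator is the global minimizer over a network with trainable knots.

## 8. Conclusions and Future Work

Within the model (3.1), an optimal univariate network can be built from $M$ label-independent features exactly for Lévy splines. The “connect the dots” property of the ReLU is the Brownian case of a formula for hitting probabilities. In two or more dimensions the property fails for every admissible activation with a rotation-invariant “norm”, and for every continuous interpolating kernel centered at the data.

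*Larger feature sets.* A sum of $k$ translates of a Lévy Green’s function has $\mathcal N(M)\le kM$ when $W=\{1\}$. We do not know a classification of the activations with $\mathcal N(M)=O(M)$.

*Other penalties.* Ordinary weight decay with a nonhomogeneous activation is not of the form (3.1), and periodic activations are not admissible. Our results do not cover these cases.

## Appendix A. Proof of Theorem 6.3

The argument is modeled on the classical fact that planar Brownian motion does not hit points. If centers at the data were always optimal, we could build a bounded martingale that visits most points of a planar $\varepsilon$-net many times. Its quadratic variation would then be too large.

*Proof.* Suppose centers at the data are always optimal. We may assume $\Omega=[0,1]^2$. Let $D=\dim\Pi$, define charges as before, and put $u_\lambda(y)=\sum_x\lambda(x)K(x,y)$.

Apply optimality to the labels $K(\cdot,y)|_X$. For every finite $X$ and every $y$, we obtain coefficients $p(x)$ with
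$$
u_\lambda(y)=\sum_{x\in X}p(x)u_\lambda(x)\quad\text{for all }\lambda\in\Lambda(X),\qquad\sum_{x\in X}|p(x)|\le1.\tag{A.1}
$$
The interpolation hypothesis makes $\lambda\mapsto u_\lambda|_X$ injective on $\Lambda(X)$. Its image $E_X$ therefore has codimension at most $D$ in $\mathbb R^X$.

*Step 1: planar coordinates.* By the codimension bound, there are at most $D$ disjoint pairs of points that no potential separates. So potentials separate the points of some closed subsquare. By compactness, there is a finite vector $F$ of potentials that maps opposite sides of this subsquare to disjoint sets. Let $Y$ be a finite set that supports their charges and on which elements of $\Pi$ are determined by their values.

Let $\Phi(x)\in\mathbb R^2$ consist of the distances from $F(x)$ to the images of the left and bottom sides. Then
$$
|\Phi(x)-\Phi(x')|^2\le2|F(x)-F(x')|^2.\tag{A.2}
$$
The first coordinate of $\Phi$ is zero on the left side and at least some $\delta>0$ on the right side. The second behaves in the same way on the bottom and top. By the Poincaré–Miranda theorem, the image of $\Phi$ contains $[0,\delta]^2$.

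Choose a Borel right inverse of $\Phi$ and apply Lusin’s theorem. This gives a compact set $S\subset\Omega$ that $\Phi$ maps homeomorphically onto a set of positive area. By passing to the support of area on $\Phi(S)$, we may assume that every nonempty relatively open subset of $S$ has an image of positive area.

*Step 2: a family of peaks.* Let $X_1$ consist of $Y$ and $2D+1$ points of $S\setminus Y$. Let $B\subset X_1$ be minimal such that $\max_B|u|=\max_{X_1}|u|$ on $E_{X_1}$. Restriction to $B$ is injective, so $B$ omits at most $D$ points.

By minimality, each omitted point defines the same functional on $E_{X_1}$, up to sign, as at most one point of $B$. So one of the $2D+1$ points, say $z_0$, lies in $B$ and shares its functional with no other point of $X_1$.

The open set of $u\in E_{X_1}$ with $|u(z_0)|>\max_{B\setminus\{z_0\}}|u|$ is nonempty. A generic member, after scaling, satisfies $u(z_0)=1$ and $|u|\le1-4\gamma$ on $X_0:=X_1\setminus\{z_0\}$, for some $0<\gamma\le1/4$.

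Move the mass of its charge from $z_0$ to $z$, and correct on $Y$ so that it remains a charge. The resulting potential $u_z(y)$ is jointly continuous in $(z,y)$. Shrink $S$ to a compact relative neighborhood of $z_0$, disjoint from $X_0$, such that
$$
|u_z-1|\le\gamma/2\ \text{ on }S,\qquad|u_z|\le1-3\gamma\ \text{ on }X_0,\qquad\text{for all }z\in S.\tag{A.3}
$$
The set $\Phi(S)$ still has positive area.

*Step 3: a Markov chain.* For $0<\varepsilon<1$, choose a finite $Z\subset S$ whose images under $\Phi$ are $\varepsilon$-separated, with $|Z|\ge c_0\varepsilon^{-2}$. Here $c_0>0$ does not depend on $\varepsilon$.

For $x\in Z$, apply (A.1) to the point $x$ and the set $(X_0\cup Z)\setminus\{x\}$, and call the coefficients $p(x,y)$. From $x$, the chain moves to the signed point $(\operatorname{sgn}p(x,y),y)$ with probability $|p(x,y)|$, and to a cemetery state with the remaining probability. The states $(+,y)$ with $y\in Z$ are *live*, and we identify them with $Z$. All other states are absorbing. Extend potentials by $u(\pm,y)=\pm u(y)$, and by zero at the cemetery. Start the chain anywhere in $Z$.

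By (A.1), $F$ is a bounded martingale along the chain. Give a step between live states $x,x'$ the cost $|\Phi(x)-\Phi(x')|^2$, and give the absorbing step the cost $1$. By (A.2) and the orthogonality of martingale increments,
$$
\mathbb E[\text{total cost}]\le2\sup|F|^2+1.\tag{A.4}
$$
Every step costs at least $\varepsilon^2$, so the chain is absorbed almost surely.

For $z\in Z$, the function $u_z$ is a martingale along the chain until it hits $z$. It is at most $1-3\gamma$ on absorbing states. Optional stopping and (A.3) give
$$
\mathbb P_x(\text{never hit }z)\le\frac{|u_z(z)-u_z(x)|}{2\gamma}\le\frac12,\qquad x\in Z.\tag{A.5}
$$

*Step 4: too many returns.* Fix $k\ge1$. By uniform continuity, we can take $\varepsilon\le1/k$ so small that the middle term of (A.5) is at most $k^{-2}$ whenever $|\Phi(x)-\Phi(z)|\le k\varepsilon$.

Let $\pi_z$ be the probability that a step from $z$ is absorbing or moves $\Phi$ by more than $k\varepsilon$. The probability of never returning to $z$ is at most $\pi_z+k^{-2}$. By (A.5), the expected number of visits to $z$ is therefore at least $\frac12(\pi_z+k^{-2})^{-1}$.

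The expected cost of a step from $z$ is at least
$$
\max(\varepsilon^2,\pi_zk^2\varepsilon^2)\ge\tfrac12k^2\varepsilon^2(\pi_z+k^{-2}).
$$
Multiplying these bounds and summing over $z\in Z$ gives $\mathbb E[\text{total cost}]\ge c_0k^2/4$. For large $k$, this contradicts (A.4). ∎
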